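# The Number of Terms in Parameter-Shift Rules for Arbitrary Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A *parameter-shift rule* expresses the gradient of a quantum circuit as a linear combination of evaluations at shifted parameter values. Koch proved that such a rule needs four terms if the generator of the gate has eigenvalues $-\lambda,0,\lambda$. In this paper, we study the minimal number of terms for generators with any number $d$ of distinct eigenvalues.

First, we prove a no-go theorem for all gates: an $m$-term rule can only exist if $d\le\binom{2p}{p}$, where $p=\lfloor m/2\rfloor$. The case $m=3$ contains Koch's theorem, and the resulting logarithmic lower bound is optimal up to a factor of two.

Secondly, we determine the minimal number of terms asymptotically for almost all gates. It lies between $\binom d2-2(d-1)$ and $\binom d2+1$. The known general rules use $2\binom d2$ terms for these gates. Thus they can be halved, and no further constant factor can be saved.

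# 1 Introduction

Variational quantum algorithms are commonly trained with gradients that are measured on the quantum device. Parameter-shift rules provide these gradients exactly and without changing the structure of the circuit. Each term of a rule is a separate circuit to be run, so it is natural to ask how many terms are necessary.

Two terms suffice for generators with two eigenvalues [1, 2]. Anselmetti et al. [3] gave a four-term rule for the eigenvalues $-\lambda,0,\lambda$ and conjectured that it is optimal. Koch [4] proved this conjecture and proposed extending the no-go theorem to arbitrary gates.

For a generator with $R$ distinct positive eigenvalue differences, Wierichs et al. [5] and Kyriienko and Elfving [6] give rules with $2R$ terms. For a typical spectrum, $R=\binom d2$. Theis [7] determined the optimal sampling cost and attained it with at most $2R+1$ terms. Later work optimises the shifts while using $2R$ or more terms [8, 9, 10]. For equidistant eigenvalues, $2R$ terms are necessary by a classical recurrence argument, which we recall in Proposition 3.4. To the best of our knowledge, no lower bound growing with $d$ was known for arbitrary or for typical spectra.

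## 1.1 Main Contributions

Let $N(\Lambda)$ be the minimal number of terms for a generator whose set of eigenvalues is $\Lambda$, and let $d=|\Lambda|\ge2$. Our main result (Theorem 5.6) is that
$$\binom d2-2(d-1)\;\le\;N(\Lambda)\;\le\;2\left\lceil\frac12\binom d2\right\rceil\qquad\text{for Lebesgue-almost every }\Lambda .$$
We also prove the following:

- The upper bound holds whenever the gaps between consecutive eigenvalues are linearly independent over $\mathbb Q$. It can be met with a sampling cost arbitrarily close to the optimum (Theorem 4.3).
- Every spectrum satisfies $d\le\binom{2p}p$ with $p=\lfloor N(\Lambda)/2\rfloor$, and hence $N(\Lambda)\ge1+\log_2d$ (Theorem 3.2). For each $d$, some spectrum has $N(\Lambda)\le2\lceil\log_2d\rceil$ (Proposition 3.3).
- For $d=3$ we have $N(\Lambda)=4$, unless one gap is twice the other, in which case $N(\Lambda)=6$ (Proposition 3.4).

## 1.2 Structure of this Paper

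Section 2 collects the background, and Section 3 proves the no-go theorem for all gates. We construct the shorter rules in Section 4 and prove their asymptotic optimality in Section 5. Section 6 discusses what remains open.

# 2 Background

## 2.1 Parameter-Shift Rules

Let $U(\theta)=e^{i\theta H}$, where $H$ is Hermitian with distinct eigenvalues $\Lambda=\{\lambda_0,\dots,\lambda_n\}$, so that $d=n+1$. Expectation values depend on the doubled gate $C(\theta)=U(\theta)\otimes\overline{U(\theta)}$.

**Definition 2.1.** An *$m$-term shift rule* consists of $\vec\xi,\vec\alpha\in\mathbb R^m$ such that $C'(\theta)=\sum_{j=1}^m\xi_jC(\theta+\alpha_j)$ for all $\theta$. Its *cost* is $\sum_j|\xi_j|$.

Diagonalising $H$ shows that the condition is equivalent to
$$\sum_{j=1}^m\xi_je^{i\omega\alpha_j}=i\omega\qquad\text{for all }\omega\in\Lambda-\Lambda. \tag{1}$$
We may therefore assume $\lambda_0=0$. The cost governs the number of shots [5, 7]. By (1), it is at least $\max\Lambda-\min\Lambda$.

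Placing the coefficients $\pm c_j/2$ at the shifts $\pm\alpha_j$ gives a $2k$-term rule of cost $\sum_j|c_j|$ whenever
$$\sum_{j=1}^kc_j\sin(\omega\alpha_j)=\omega\qquad\text{for all }\omega\in\Lambda-\Lambda. \tag{2}$$

## 2.2 Useful Lemmas

We use four classical results.

**Kronecker's theorem.** If $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$, then the line $\mathbb R\cdot(\lambda_1,\dots,\lambda_n)$ is dense in $\mathbb R^n/2\pi\mathbb Z^n$.

**Bézout's inequality** [11, §12.3]. A linear section of an irreducible projective variety of degree $D$ has at most $D$ irreducible components. The Segre variety $\mathbb P^r\times\mathbb P^r$ has degree $\binom{2r}r$.

**Extension of valuations** [12, Chapters 2–3]. Order $\mathbb R^n$ lexicographically, comparing the last coordinate first. Let $K\subseteq F$ be fields and let $u_1,\dots,u_q\in F$ be algebraically independent over $K$. Then there is a homomorphism $\deg:F^\times\to\mathbb R^n$ that vanishes on $K^\times$, takes any prescribed values on the $u_\nu$, and satisfies $\deg(f+g)\le\max(\deg f,\deg g)$, where $\deg 0=-\infty$. If a sum of non-zero elements vanishes, the largest degree among them occurs at least twice.

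**Logarithmic differentials** [13, 14]. Let $F\supseteq\mathbb C$ be a field with module of Kähler differentials $\Omega_{F/\mathbb C}$. Suppose that $\sum_\nu c_\nu\,\mathrm du_\nu/u_\nu+\mathrm dv=0$, where $u_\nu\in F^\times$, $v\in F$, and the $c_\nu\in\mathbb C$ are linearly independent over $\mathbb Q$. Then every $u_\nu$ lies in $\mathbb C$.

The next lemma is the core of Ax's theorem [13]. We include his argument because we need this particular form.

**Lemma 2.2 (Ax).** *Let $F$ be the field of fractions of the complex-valued real-analytic functions on a ball in $\mathbb R^n$ with coordinates $\lambda=(\lambda_1,\dots,\lambda_n)$. Let $f_1,\dots,f_q$ be analytic functions that are $\mathbb Q$-linearly independent modulo constants. Then the differentials*
$$\eta(f_\nu)=e^{-if_\nu}\,\mathrm d(e^{if_\nu})-i\,\mathrm df_\nu$$
*are $F$-linearly independent in $\Omega_{F/\mathbb C(\lambda)}$.*

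*Proof.* We first work in $\Omega_{F/\mathbb C}$. Each partial derivative acts on this module by $\partial_a(g\,\mathrm df)=(\partial_ag)\,\mathrm df+g\,\mathrm d(\partial_af)$, and it annihilates every $\eta(f_\nu)$. Take a shortest non-trivial relation, normalised to have a coefficient $1$. Applying the $\partial_a$ shows that all its coefficients are constant. Write them as integer combinations of $\mathbb Q$-independent numbers. By the result on logarithmic differentials, $e^{if}$ is then constant for some non-trivial integer combination $f$ of the $f_\nu$. This is a contradiction.

A relation in $\Omega_{F/\mathbb C(\lambda)}$ lifts to an identity $\sum_\nu g_\nu\eta(f_\nu)=\sum_ah_a\,\mathrm d\lambda_a$ in $\Omega_{F/\mathbb C}$. Evaluating both sides on the derivation $\partial_a$ gives $h_a=0$. So all $g_\nu$ vanish. ∎

# 3 A No-Go Theorem for All Gates

Koch's proof solves the system (1) explicitly for three terms. We instead fix a rule and count how many eigenvalues it can serve.

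## 3.1 General Bound

Take a rule with all $\xi_j\neq0$. Define the Hermitian form $\langle u,v\rangle=\sum_j\xi_ju_j\overline{v_j}$ on $\mathbb C^m$ and the vectors $u^a=(e^{i\lambda_a\alpha_j})_j$. Note that $u^0=\mathbf 1$.

**Lemma 3.1.** *The form vanishes identically on $W=\operatorname{span}\{u^a-\mathbf 1\}_a$, and $\dim W\le\lfloor m/2\rfloor$.*

*Proof.* By (1), $\langle u^a,u^b\rangle=i(\lambda_a-\lambda_b)$. Hence
$$\langle u^a-\mathbf 1,u^b-\mathbf 1\rangle=i(\lambda_a-\lambda_b)-i\lambda_a+i\lambda_b=0.$$
So $W\subseteq W^\perp$, and the dimension bound follows because the form is non-degenerate. ∎

**Theorem 3.2.** *If a generator with $d\geq 2$ distinct eigenvalues has an $m$-term rule, then $d\le\binom{2p}p$ for $p=\lfloor m/2\rfloor$. In particular, $N(\Lambda)\ge1+\log_2d$, and $N(\Lambda)\ge4$ whenever $d\ge3$.*

*Proof.* Let $r=\dim W\le p$ and consider the complex algebraic set
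$$X=\{(u,v)\in(\mathbf 1+W)\times(\mathbf 1+\overline W):u_jv_j=1\text{ for all }j\}.$$
Its equations have bidegree $(1,1)$ after homogenising. So $X$ is an open subset of a linear section of the Segre variety $\mathbb P^r\times\mathbb P^r$, and it has at most $\binom{2r}r$ irreducible components.

We claim that $g(u,v)=\sum_j\xi_ju_j$ is constant on each component. Otherwise $g$ is non-constant on some irreducible curve in $X$. Along this curve, $\mathrm du$ takes values in $W$, while $v-\mathbf 1\in\overline W$. Lemma 3.1 gives $\sum_j\xi_j(v_j-1)\,\mathrm du_j=0$, that is,
$$\mathrm dg=\sum_j\xi_j\frac{\mathrm du_j}{u_j}.$$
On the smooth projective model of the curve, the right-hand side has at most simple poles. But the non-constant function $g$ has a pole, at which $\mathrm dg$ has a pole of order at least two. This proves the claim.

Finally, the points $(u^a,\overline{u^a})$ lie in $X$, and $g$ takes the $d$ distinct values $i\lambda_a$ on them. Thus $d\le\binom{2p}p$. The remaining statements follow from $\binom{2p}p\le2^{2p-1}$ for $p\ge1$. ∎

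## 3.2 Gates with Logarithmic Rules

Izmaylov et al. [15] observed that some generators can be differentiated with $2\log_2d$ circuits if one decomposes the generator and shifts its summands separately. For suitable integer spectra, shifts of the whole gate have the same effect.

**Proposition 3.3.** *For every $d\ge2$, there is a set $\Lambda$ of $d$ integers with $N(\Lambda)\le2\lceil\log_2d\rceil$.*

*Proof.* Take $k=\lceil\log_2d\rceil$ distinct odd primes $p_1,\dots,p_k$ with product $P$. The sums $\sum_j\varepsilon_jP/p_j$ with $\varepsilon_j\in\{0,1\}$ are distinct, since the residue modulo $p_j$ determines $\varepsilon_j$. Let $\Lambda$ consist of $d$ of them.

Set $\alpha_j=2\pi/p_j$ and $\sigma_j=\sin(2\pi P/p_j^2)\neq0$. A difference has the form $\omega=\sum_j\delta_jP/p_j$ with $\delta_j\in\{0,\pm1\}$, and then $\sin(\omega\alpha_j)=\delta_j\sigma_j$. So $c_j=P/(p_j\sigma_j)$ solves (2). ∎

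## 3.3 Special Case for Three Eigenvalues

**Proposition 3.4.** *Let $d=3$. If one of the two gaps is twice the other, then $N(\Lambda)=6$. Otherwise $N(\Lambda)=4$.*

*Proof.* Theorem 3.2 gives $N(\Lambda)\geq4$. For $\{a,b,c\}=\{0,1,2\}$, put $\alpha=2\pi/(\lambda_a-\lambda_b)$ and $\sigma=\sin((\lambda_c-\lambda_a)\alpha)$. Then
$$\sin((\lambda_u-\lambda_v)\alpha)=\sigma\,(\delta_{uc}-\delta_{vc})\qquad\text{for all }u,v.$$
The function $u\mapsto\lambda_u$ is a constant plus a combination of any two of the functions $u\mapsto\delta_{uc}$. So (2) is solvable with $k=2$ as soon as $\sigma\ne0$ for two choices of $c$.

If the ratio of the gaps is irrational, all three choices work. Otherwise, rescale the gaps to coprime integers $g\le g'$. The differences $g,g',g+g'$ are pairwise coprime, so $\sigma\neq0$ exactly when $|\lambda_a-\lambda_b|\ge3$. This leaves the gaps $(1,1)$ and $(1,2)$. Their positive differences are $\{1,2\}$ and $\{1,2,3\}$, so the equidistant rules of [5] have four and six terms, respectively.

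In the last case, any rule makes the sequence $k\mapsto\sum_j\xi_je^{ik\alpha_j}-ik$ vanish at the seven integers $-3,\dots,3$. The sequence is unbounded as $k\to\infty$ and satisfies a linear recurrence of order $m+2$. So it cannot have $m+2$ consecutive zeros, which gives $m\ge6$. ∎

# 4 Shift Rules with Half as Many Terms

The known general rules fix the shifts and solve (2) for the coefficients. We solve for both. First, we allow an independent phase on each eigenspace. We then use Kronecker's theorem to turn these phases into shifts. Combining density with transversality in this way is a standard approach to exponential equations, see Gallinaro [16].

In this section, $0=\lambda_0<\dots<\lambda_n$, the numbers $\lambda_1,\dots,\lambda_n$ are $\mathbb Q$-independent, and $R=\binom d2$. For $z=(z_0,\dots,z_n)$, write $\Delta z=(z_b-z_a)_{a<b}\in\mathbb R^R$. Products and functions of vectors are taken entrywise. For lists of numbers $c_j$ and vectors $t^j\in\mathbb R^d$, define
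$$G(c,t)=\sum_jc_j\sin\Delta t^j,\qquad V(t)=\operatorname{span}\{\sin\Delta t^j,\ \Delta\lambda\cdot\cos\Delta t^j\}_j .$$

We start from a generator decomposition of the kind used in [15].

**Lemma 4.1.** *For $j=1,\dots,n$, let $c_j=\lambda_j-\lambda_{j-1}$, and let $t^j_a$ be $\pi/2$ for $a\ge j$ and $0$ otherwise. Then $G(c,t)=\Delta\lambda$, the map $G$ is a submersion at $(c,t)$, and $\dim V(t)=\min(2n,R)$.*

*Proof.* Let $\chi_j$ be the indicator vector of the pairs with $a<j\le b$. Then $\sin\Delta t^j=\chi_j$ and $\cos\Delta t^j=1-\chi_j$, and the first claim follows by telescoping. The $\chi_j$ form a basis of $T=\{\Delta z:z\in\mathbb R^d\}$.

The derivatives of $G$ in the $c_j$ span $T$. Modulo $T$, the derivative in $t^j$ along $z$ is $-c_j\chi_j\cdot\Delta z$. For the unit vector $z=e_a$ with $a<j$, this is $c_j$ times the indicator of $\{(a,b):b\ge j\}$. These indicators span $\mathbb R^R$, so $G$ is a submersion.

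Next, $V(t)$ is spanned by $T$ and the vectors $\chi_j\cdot\Delta\lambda$. Hence $\dim V(t)=2n-\kappa$, where $\kappa$ is the dimension of $\{\Delta z:\Delta z\cdot\Delta\lambda\in T\}$. Put $s_{ab}=(z_b-z_a)/(\lambda_b-\lambda_a)$. A vector $w$ lies in $T$ exactly when $w_{ac}=w_{ab}+w_{bc}$ for all $a<b<c$. For $w=\Delta z\cdot\Delta\lambda$, this condition simplifies to
$$s_{ab}+s_{bc}=0 .$$
For $n=1,2$ we get $\kappa=1$, so $\dim V(t)=R$.

For $n\ge3$, take $a<b<c<e$. Then $s_{bc}=-s_{ab}=s_{be}$. Since $s_{be}$ is a proper weighted mean of $s_{bc}$ and $s_{ce}$, this forces $s_{ce}=s_{bc}$. But also $s_{ce}=-s_{bc}$, so $s_{ab}=s_{bc}=s_{ce}=0$. Thus $\kappa=0$. ∎

**Lemma 4.2.** *Let $k=\lceil R/2\rceil$ and $\varepsilon>0$. There are lists $c,t$ of length $k$ such that $G(c,t)=\Delta\lambda$, all $c_j\ne0$, $V(t)=\mathbb R^R$, and $\sum_j|c_j|<\lambda_n+\varepsilon$.*

*Proof.* Note that $k\ge n$. We start from Lemma 4.1 and append vectors of the form $s\lambda$ with $s\in\mathbb R$.

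The entries of $\Delta\lambda$ are distinct and positive. Hence independent linear functionals $\varphi$ on $\mathbb R^R$ give independent analytic functions $s\mapsto\varphi(\sin s\Delta\lambda)$. Their derivatives are $\varphi(\Delta\lambda\cdot\cos s\Delta\lambda)$. If two independent functionals vanish on the current space $V(t)$, choose $s$ where the Wronskian of the two functions is non-zero. Appending $s\lambda$ then raises $\dim V(t)$ by two. If the codimension is one, choose $s$ where the single function is non-zero. After $k-n$ steps, $V(t)=\mathbb R^R$.

Now give the appended vectors small non-zero coefficients. By the submersion property, a small change to the first $n$ entries of $c$ and $t$ restores $G(c,t)=\Delta\lambda$. The other requirements survive small changes, since the original $c_j$ are positive and sum to $\lambda_n$. ∎

**Theorem 4.3.** *Suppose that the gaps of $\Lambda$ are linearly independent over $\mathbb Q$. For every $\varepsilon>0$, there is a shift rule with $2\lceil\frac12\binom d2\rceil$ terms and cost below $\max\Lambda-\min\Lambda+\varepsilon$.*

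*Proof.* Take $c,t$ from Lemma 4.2, and subtract a constant from each $t^j$ so that $t^j_0=0$. The map
$$(c',u)\mapsto\sum_{j=1}^kc_j'\sin\Delta(t^j+u_j\lambda)$$
sends $(c,0)$ to $\Delta\lambda$. Its derivative there has image $V(t)=\mathbb R^R$. By the implicit function theorem, it still takes the value $\Delta\lambda$ near $(c,0)$ if the $t^j$ are replaced by sufficiently close vectors.

By Kronecker's theorem, we can choose these vectors congruent to $s_j\lambda$ modulo $2\pi$ for some $s_j\in\mathbb R$. The coefficients $c'_j$ and shifts $\alpha_j=s_j+u_j$ then solve (2). ∎

# 5 A No-Go Theorem for Almost All Gates

We continue to write $R=\binom d2$. The system (1) has $2R+1$ real equations in $2m$ unknowns, which suggests that $m$ must be about $R$. This count is not a proof. The spectrum has only $n$ degrees of freedom, and the equations can be dependent. For example, rules of the form (2) satisfy half of them automatically.

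Our proof turns a rule into a piecewise linear object, on which the count can be carried out. The use of Ax's theorem for generic exponents follows Bays, Kirby and Wilkie [17], and its connection with tropical geometry appears in Gallinaro [18]. The counting is inspired by Draisma's approach to secant varieties [19] and by the floor decompositions of Brugallé and Mikhalkin [20].

## 5.1 Analytic Families of Rules

Put $x_0=0$. From now on, a *frequency* is one of the $2R$ linear forms $\omega(x)=x_a-x_b$ on $\mathbb R^n$, where $a\ne b$ lie in $\{0,\dots,n\}$. Its *level* is $\max(a,b)$. It is *positive* if $a>b$ and *negative* otherwise. For $1\le k\le n$, we write $\omega_k\in\{0,\pm1\}$ for its coefficient of $x_k$.

**Lemma 5.1.** *Suppose that the set of $\lambda\in\mathbb R^n$ admitting an $M$-term rule is not a null set. Then, for some $m\le M$, there are real-analytic functions $\xi_j(\lambda),\alpha_j(\lambda)$ on a ball that form an $m$-term rule at each point. The functions $\xi_j$ are non-zero, and the functions $\alpha_j$ are distinct.*

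*Proof.* The solutions $(\lambda,\vec\xi,\vec\alpha)$ of (1) form a real-analytic set, which is a countable union of analytic manifolds. By Sard's theorem, the projection of one of them to $\lambda$ is a submersion at some point. Take a local analytic section. Then merge identical shifts and delete terms whose coefficient vanishes identically. ∎

Fix such a family, and let $F$ be the field from Lemma 2.2. Label the shifts that are not identically zero as $\alpha_1,\dots,\alpha_{m'}$, so that $m'\in\{m-1,m\}$. Let $\xi_0$ be the coefficient of the zero shift, with $\xi_0=0$ if there is none. For every frequency, we have the identity
$$(\xi_0-i\omega(\lambda))+\sum_{j=1}^{m'}\xi_je^{i\omega(\lambda)\alpha_j}=0\qquad\text{in }F. \tag{3}$$

## 5.2 Passing to Degrees

Introduce variables $t_1,\dots,t_{m'}$ and put $t_0=0$. Let $\mathcal F$ be the finite set of rational functions
$$\Phi(x,t)=\sum_\nu\mu_\nu(x)\,(t_{j_\nu}-t_{j'_\nu})$$
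with at most $2R$ summands, where each $\mu_\nu$ is a product of at most $2R$ quotients of differences of distinct frequencies. Empty products are allowed.

**Lemma 5.2.** *There are a set $E_0$ of at least $2R-(m-m')$ frequencies, a point $\ell\in\mathbb Q^n$, and real numbers $\tau_j,\beta_j^k,\gamma_j^k$ for $0\le j\le m'$ and $1\le k\le n$, with $\tau_0=\beta_0^k=0$, such that:*

1. *With $\ell_0=0$, we have $\ell_k>4\ell_{k-1}$ for all $k$. The $\tau_j$ are distinct.*
2. *Let $f_j^k(\omega)=\gamma_j^k+\tau_j\omega_k+\beta_j^k\,\omega(\ell)$. For each $\omega\in E_0$, the lexicographic maximum of $(f_j^n(\omega),\dots,f_j^1(\omega))$ is attained by at least two indices $j$.*
3. *If $\Phi\in\mathcal F$ vanishes at $(\ell,\tau)$, then so does its derivative along $(e_k,\beta^k)$, for every $k$.*

*Proof.* Let $Z$ be the $\mathbb Q$-space of bilinear forms $z(x,t)$ with rational coefficients. Write $\hat z=z(\lambda,\alpha(\lambda))\in F$, and let $Z_0$ be the subspace on which $\hat z$ is constant.

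*Step 1: Relations between the shifts.* The equations $z(x,t)=\hat z$ for $z\in Z_0$ form a linear system in $t$. Let $r$ be its rank for generic $x$, and fix a non-zero $r\times r$ minor $D(x)$, with $D=1$ if $r=0$. The system is solvable for all $x$ in a ball. So all $(r+1)$-minors of its augmented matrix vanish identically, and it is solvable whenever $D(x)\neq0$.

The real solutions with $D(x)\ne0$ form a manifold $Y$. It is parametrised rationally by $x$ and $m'-r$ of the $t_j$. Its tangent vectors $(w,\beta)$ at $(\ell,\tau)$ satisfy
$$z(w,\tau)+z(\ell,\beta)=0\qquad\text{for all }z\in Z_0. \tag{4}$$
These equations have rank at least $r$, so they define the tangent space. Every $w$ occurs in some tangent vector. Since $Y$ contains $(\lambda,\alpha(\lambda))$ for generic $\lambda$ in the ball, no difference $t_j-t_{j'}$ with $j\neq j'$ vanishes identically on $Y$.

*Step 2: Independent exponentials.* For $\ell\in\mathbb Q^n$ with $\ell_1\ne0$, the space $K_\ell=\{z\in Z:z(\ell,\cdot)=0\}$ has the basis
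$$(\ell_1x_a-\ell_ax_1)\,t_j,\qquad 2\le a\le n,\quad 1\le j\le m'. \tag{5}$$
For $\ell\in F^n$, we regard the forms (5) as elements of $Z\otimes F$.

Consider two $F$-linear maps on $Z\otimes F$. The first is the projection $\pi$ to $(Z/Z_0)\otimes F$. The second is the map $\delta$ to $\Omega_{F/\mathbb C(\lambda)}$ given by $\delta(z)=e^{-i\hat z}\mathrm d(e^{i\hat z})$ for $z\in Z$. It factors through $\pi$. Let $r_\pi(\ell)$ and $r_\delta(\ell)$ be the ranks of the images of the forms (5).

In $\Omega_{F/\mathbb C(\lambda)}$, we have $\lambda_1\,\mathrm d(\lambda_a\alpha_j)-\lambda_a\,\mathrm d(\lambda_1\alpha_j)=0$. So for $\ell=\lambda$, the map $\delta$ agrees on the forms (5) with the linear extension of $z\mapsto\eta(\hat z)$. Lemma 2.2 therefore gives $r_\delta(\lambda)=r_\pi(\lambda)$.

The matrix defining $r_\pi(\ell)$ has entries in $\mathbb Q[\ell]$, so its rank is largest at the algebraically independent point $\lambda$. Moreover, $r_\delta(\ell)\ge r_\delta(\lambda)$ outside the zero set of a non-zero polynomial over $F$. The rational zeros of that polynomial lie in a proper algebraic subset of $\mathbb R^n$. For rational $\ell$ outside this subset,
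$$r_\pi(\ell)\le r_\pi(\lambda)=r_\delta(\lambda)\le r_\delta(\ell)\le r_\pi(\ell).$$
For such $\ell$, let $z_1,\dots,z_q\in K_\ell$ give a basis of $(K_\ell+Z_0)/Z_0$. The $\delta(z_\nu)$ are then linearly independent. Hence the $e^{i\hat z_\nu}$ are algebraically independent over $\mathbb C(\lambda)$.

*Step 3: Choosing the point.* We pick $(\ell,\tau)\in Y$ such that $\ell$ is rational, satisfies $\ell_k>4\ell_{k-1}$, and is as in Step 2. We also require that every $\Phi\in\mathcal F$ vanishing at $(\ell,\tau)$ vanishes identically on $Y$. This only asks for a rational point in an open set of parameters that avoids finitely many proper algebraic subsets, so it is possible. Since $t_j-t_{j'}\in\mathcal F$, property 1 holds.

*Step 4: Choosing the degree.* For each $k$, take a tangent vector $(e_k,\tilde\beta^k)$ at $(\ell,\tau)$ and put $L_k(z)=z(e_k,\tau)+z(\ell,\tilde\beta^k)$. By Step 2, there is a degree function on $F$ that vanishes on $\mathbb C(\lambda)^\times$ and has coordinates $\deg_k e^{i\hat z_\nu}=L_k(z_\nu)$.

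The $\mathbb Q$-linear map $z\mapsto\deg_ke^{i\hat z}-L_k(z)$ vanishes on $Z_0$ by (4), and it vanishes on the $z_\nu$. It therefore vanishes on $K_\ell$, and so has the form $z\mapsto z(\ell,\beta')$ for a real vector $\beta'$. Setting $\beta^k=\tilde\beta^k+\beta'$ gives
$$\deg_ke^{i\hat z}=z(e_k,\tau)+z(\ell,\beta^k)\qquad\text{for all }z\in Z. \tag{6}$$
The left-hand side vanishes on $Z_0$. So $(e_k,\beta^k)$ is tangent to $Y$, and property 3 follows from Step 3.

Finally, put $\gamma_j=\deg\xi_j$ for $j\ge1$ and $\gamma_0=\max(\deg\xi_0,0)$, and write $\gamma_j^k$ for the coordinates. By (6), the $j$-th exponential term of (3) has degree with coordinates $f_j^k(\omega)$.

The first term of (3) has degree $\gamma_0$, unless $\deg\xi_0=0$ and its own degree is negative. This exception requires $m'=m-1$. It occurs for at most one frequency, because the difference of two such terms has degree zero. Let $E_0$ consist of the remaining frequencies. The largest degree in (3) occurs at least twice, which is property 2. ∎

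## 5.3 Floors and Strips

We now bound $|E_0|$ by treating one coordinate at a time. By property 1, a frequency of level $c$ satisfies
$$\tfrac34\ell_c<|\omega(\ell)|\le\ell_c, \tag{7}$$
and $\omega(\ell)$ has the sign of $\omega$. Distinct frequencies have distinct values at $\ell$.

Fix $k\geq1$, a non-empty set $J\subseteq\{0,\dots,m'\}$, and a set $E$ of frequencies that agree in the coefficients $\omega_{k+1},\dots,\omega_n$. We drop the superscript $k$ from $\beta$ and $\gamma$. Draw $\omega\in E$ at the point $(y,h)=(\omega(\ell),\omega_k)$. It lies in the *top*, *middle* or *bottom row*, according as $h$ is $1$, $0$ or $-1$. In each row, consider the convex piecewise linear function
$$y\mapsto\max_{j\in J}\,(\gamma_j+\tau_jh+\beta_jy).$$

Each maximal open interval of linearity defines a *floor* $A\subseteq J$, consisting of the indices that attain the maximum on this interval. A floor remembers its row and interval. Its slope is the common value of $\beta_j$ for $j\in A$. Let $E_A$ be the set of frequencies drawn in its interval. A breakpoint between two floors is *occupied* if a frequency of $E$ is drawn there.

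Let $S_+$ be the set of indices that lie in both a middle floor and a top floor, and define $S_-$ likewise for the bottom row. An index in both a top and a bottom floor also lies in a middle floor, because the region of the plane where it is maximal is convex. Since the $\tau_j$ are distinct, two indices whose lines coincide in one row have distinct parallel lines in every other row. Hence each top or middle floor contains at most one element of $S_+$, and each bottom or middle floor contains at most one element of $S_-$.

Call a floor *isolated* if it meets neither $S_+$ nor $S_-$. Call a middle floor *full* if it meets both. The slope of a full floor occurs in all three rows.

Two consecutive full floors with slopes $\beta'<\beta''$ determine a *strip*. It consists of the floors in all rows with slope in $(\beta',\beta'')$, together with the breakpoints whose two adjacent slopes lie in $[\beta',\beta'']$. Distinct strips are disjoint, and each strip has a breakpoint in every row. A strip is *tight* if it has no isolated floor and all its breakpoints are occupied.

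**Lemma 5.3.** *If there are $B$ occupied breakpoints and $T$ tight strips, then*
$$B+2\sum_A(|A|-1)\le2(|J|-1)+T .$$

*Proof.* Let $s=|S_+|+|S_-|$. Suppose there are $f$ full floors, $g$ isolated floors and $u$ unoccupied breakpoints. The two outer rows together have $s$ non-isolated floors, and the middle row has $s-f$. The total number of floors is therefore $q=2s-f+g$.

Moreover, $B=q-3-u$ and $\sum_A|A|\le|J|+s$. Thus
$$B+2\sum_A(|A|-1)\le2(|J|-1)+(f-1)-g-u .$$
There are $\max(f-1,0)$ strips, and each one that is not tight contributes at least one to $g+u$. ∎

It remains to show that tight strips are rare. Let $\rho(E)$ be the smaller of two numbers: the highest level of a positive frequency in $E$, and the highest level of a negative one. Put $\rho(E)=0$ if one of the signs is missing.

**Lemma 5.4.** *We have $T+4\sum_A\rho(E_A)\le4\rho(E)$.*

*Proof.* Suppose first that the common coefficients above $k$ are not all zero. Then all frequencies in $E$ have the same sign, and one outer row contains none of them. Both sides vanish.

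Otherwise, the top row carries frequencies $x_k-x_a$, the bottom row carries frequencies $x_b-x_k$, and the middle row carries frequencies of level below $k$. Only the middle floor whose interval contains $0$ can have $\rho(E_A)>0$. We call it the central floor, if it exists. This settles the case $T=0$. So assume $T>0$, which implies $\rho(E)=k$.

*Step 1: The shape of a tight strip.* Let $A_0,\dots,A_r$ be its middle floors from left to right, including the two full ones. Let $y_1<\dots<y_r$ be the breakpoints between them, and let $s_\nu>0$ be the jump in slope at $y_\nu$.

The two floors adjacent to a top breakpoint of the strip contain indices $j\in A_u$ and $j'\in A_{u'}$ with $u<u'$. Assign the interval $I=\{u+1,\dots,u'\}$ to this breakpoint, and write $j_I=j$ and $j_I'=j'$. These intervals partition $\{1,\dots,r\}$. The bottom breakpoints give a second partition. Each of $A_1,\dots,A_{r-1}$ meets exactly one of $S_\pm$. So between $\nu$ and $\nu+1$, exactly one of the partitions has a cut.

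Let $\omega^\nu$ be the frequency at $y_\nu$. Let $x_k-x_a$ and $x_b-x_k$ be the frequencies at the top and bottom breakpoints whose intervals contain $\nu$. Define
$$P_\nu=(x_k-x_a)-\omega^\nu,\qquad Q_\nu=\omega^\nu-(x_b-x_k).$$
Both forms are positive at $\ell$ and have coefficient $1$ at $x_k$. The lines of $j_I$ and $j'_I$ meet at the breakpoint of $I$. Comparing with the middle row gives
$$\beta_{j_I}-\beta_{j_I'}=-\sum_{\nu\in I}s_\nu,\qquad \tau_{j_I}-\tau_{j_I'}=\begin{cases}\sum_{\nu\in I}s_\nu P_\nu(\ell)&\text{for a top interval,}\\[2pt] \sum_{\nu\in I}s_\nu Q_\nu(\ell)&\text{for a bottom interval.}\end{cases} \tag{8}$$

We call $Q_\nu(\ell)-P_\nu(\ell)=2y_\nu+\ell_a-\ell_b$ the *bend* at $y_\nu$. If $\omega^\nu$ has level $c$, then property 1 and (7) determine its sign:

- For $y_\nu>0$, the bend is negative if $b>\max(a,c)$, and positive otherwise.
- For $y_\nu<0$, the bend is positive if $a>\max(b,c)$, and negative otherwise.

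*Step 2: Every tight strip has bends of both signs.* Define rational functions $\mu^\pm_\nu(x)$ by
$$\mu_1^+=1,\qquad \mu_\nu^+P_\nu=\mu_\nu^-Q_\nu, \tag{9}$$
with $\mu^+$ constant on top intervals and $\mu^-$ constant on bottom intervals. Exactly one partition is cut at each step, so this determines them recursively and consistently. They are all positive at $\ell$. Consider
$$\Phi=\sum_{I\text{ top}}\mu_I^+\,(t_{j_I}-t_{j_I'})-\sum_{I\text{ bottom}}\mu_I^-\,(t_{j_I}-t_{j_I'})\;\in\mathcal F .$$
By (8) and (9), $\Phi(\ell,\tau)=0$. By property 3, its derivative along $(e_k,\beta)$ also vanishes. Writing a prime for $\partial/\partial x_k$ and evaluating at $\ell$, we obtain
$$0=\sum_\nu s_\nu\big((\mu_\nu^+)'P_\nu-\mu_\nu^+-(\mu_\nu^-)'Q_\nu+\mu_\nu^-\big)=-2\sum_\nu s_\nu(\mu_\nu^+-\mu_\nu^-),$$
where the second equality uses the derivative of (9). The number $\mu_\nu^+-\mu_\nu^-=\mu_\nu^+(Q_\nu-P_\nu)/Q_\nu$ has the sign of the bend. So both signs occur.

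*Step 3: Counting sign changes.* List the middle breakpoints of all tight strips from left to right, and let $c_0$ be the lowest level among their frequencies. Along the list, the associated top and bottom breakpoints move weakly to the right. So $a$ is non-increasing and $b$ is non-decreasing.

By (7), the list splits into at most $2(k-c_0)$ consecutive groups on which the sign and level of the frequency are constant. By the two sign rules, all positive bends in a group precede all negative ones. The bend therefore changes sign fewer than $4(k-c_0)$ times, and Step 2 gives $T\le4(k-c_0)$.

Finally, the interval of the central floor cannot extend past a breakpoint of level $c_0$. By (7), this floor has $\rho(E_A)\le c_0$. Hence $T+4\sum_A\rho(E_A)\le4k$. ∎

## 5.4 Proof of the Lower Bound

For $0\le k\le n$, call a pair $(J,E)$ with $J\neq\emptyset$ *$k$-admissible* if the following hold:

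- The frequencies in $E$ agree in their coefficients above $k$.
- For each $\omega\in E$, the lexicographic maximum of $(f_j^k(\omega),\dots,f_j^1(\omega))$ over $j\in J$ is attained at least twice.

**Lemma 5.5.** *Every $k$-admissible pair satisfies $|E|\le2(|J|-1)+4\rho(E)$.*

*Proof.* We use induction on $k$. For $k=0$, the set $E$ has at most one element, and if it has one then $|J|\ge2$.

Let $k\ge1$. At a frequency $\omega\in E_A$, the indices in $J$ that maximise $f_j^k(\omega)$ are exactly those in $A$. So each pair $(A,E_A)$ is $(k-1)$-admissible. The induction hypothesis and Lemmas 5.3 and 5.4 give
$$|E|=B+\sum_A|E_A|\le B+2\sum_A(|A|-1)+4\sum_A\rho(E_A)\le2(|J|-1)+4\rho(E).\qquad∎$$

This yields our main result.

**Theorem 5.6.** *For every $d\ge2$ and Lebesgue-almost every spectrum $\Lambda$ with $d$ elements,*
$$\binom d2-2(d-1)\le N(\Lambda)\le2\left\lceil\frac12\binom d2\right\rceil .$$

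*Proof.* The gaps of almost every spectrum are $\mathbb Q$-independent, so the upper bound follows from Theorem 4.3.

Suppose that $M$-term rules exist on a set that is not null, and apply Lemmas 5.1 and 5.2. The pair $(\{0,\dots,m'\},E_0)$ is $n$-admissible. Lemma 5.5 gives
$$2R-(m-m')\le|E_0|\le2m'+4n .$$
Thus $2R\le m+m'+4n\le2M+4n$, that is, $M\ge R-2(d-1)$. ∎

# 6 Discussion

## 6.1 Summary of Results

Koch's four-term bound holds for every gate with at least three eigenvalues, and it is the first case of a bound that grows logarithmically in $d$. Special integer spectra attain this order of growth. Almost all spectra need $d^2/2+O(d)$ terms, which is half the size of the previously known general rules.

## 6.2 Discussion and Future Work

Theorem 5.6 leaves an additive gap of at most $2d-1$, and its lower bound is only informative for $d\ge6$. We expect the upper bound to be the exact value for almost all spectra, but we have not proved this. A factor of two also remains between Theorem 3.2 and Proposition 3.3.

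Theorem 4.3 controls the number of terms and the sampling cost, but not the size of the shifts. A quantitative version would be needed to judge its use on hardware. Finally, our lower bounds concern exact rules that shift the given gate and hold for all states and observables. Recipes that insert other gates, such as those in [15], can be shorter.

# Bibliography

[1] K. Mitarai, M. Negoro, M. Kitagawa, K. Fujii. Quantum circuit learning. *Phys. Rev. A* 98, 032309, 2018.

[2] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, N. Killoran. Evaluating analytic gradients on quantum hardware. *Phys. Rev. A* 99, 032331, 2019.

[3] G.-L. Anselmetti, D. Wierichs, C. Gogolin, R. Parrish. Local, expressive, quantum-number-preserving VQE ansätze for fermionic systems. *New J. Phys.* 23, 113010, 2021.

[4] M. Koch. *Quantum Machine Learning using the ZXW-Calculus*. MSc thesis, University of Oxford, arXiv:2210.11523, 2022.

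[5] D. Wierichs, J. Izaac, C. Wang, C. Y.-Y. Lin. General parameter-shift rules for quantum gradients. *Quantum* 6, 677, 2022.

[6] O. Kyriienko, V. Elfving. Generalized quantum circuit differentiation rules. arXiv:2108.01218.

[7] D. O. Theis. Optimality of finite-support parameter shift rules for derivatives of variational quantum circuits. arXiv:2112.14669.

[8] L. Markovich, S. Malikis, S. Polla, J. Tura. Parameter shift rule with optimal phase selection. *Phys. Rev. A* 109, 062429, 2024.

[9] Z. Lai, J. Hu, D. An, Z. Wen. Extended parameter shift rules with minimal derivative variance for parameterized quantum circuits. arXiv:2508.08802.

[10] L. Banchi, D. Branford, C. Waghela. Overshifted parameter-shift rules: optimizing complex quantum systems with few measurements. arXiv:2510.05289.

[11] W. Fulton. *Intersection Theory*, 2nd edition. Springer, 1998.

[12] A. Engler, A. Prestel. *Valued Fields*. Springer, 2005.

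[13] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 252–268, 1971.

[14] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 485–492, 1976.

[15] A. Izmaylov, R. Lang, T.-C. Yen. Analytic gradients in variational quantum algorithms: algebraic extensions of the parameter-shift rule to general unitary transformations. arXiv:2107.08131.

[16] F. Gallinaro. Solving systems of equations of raising-to-powers type. arXiv:2103.15675.

[17] M. Bays, J. Kirby, A. J. Wilkie. A Schanuel property for exponentially transcendental powers. arXiv:0810.4457.

[18] F. Gallinaro. Exponential sums equations and tropical geometry. arXiv:2203.13767.

[19] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 349–363, 2008.

[20] E. Brugallé, G. Mikhalkin. Enumeration of curves via floor diagrams. *C. R. Math. Acad. Sci. Paris* 345, 329–334, 2007.
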